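# Coordination of Multiple Robots along Closed Routes: Liveness at Vertex Multiplicity Two and Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Each robot in a fleet is assigned a closed route in a graph, and may advance to the next vertex of its route whenever that vertex is free. We ask whether the moves can be scheduled so that every robot circulates forever.

When each vertex lies on at most two routes, the answer is topological. A connected system of routes determines a closed surface, and there are exactly three obstructions: the surface is a sphere, the routes violate a Hall-type condition, or a cycle of blocking robots encloses a certain kind of disc. This gives a linear-time test. In such a system, every configuration that can recur with all robots moving can recur after exactly one lap of each robot, and all these configurations are reachable from one another.

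When a vertex may lie on three routes, and routes with only two vertices are allowed, the problem is PSPACE-complete.

## 1 Introduction

Vehicles in guidepath systems often repeat the same round trip indefinitely. A controller must then keep the system *live*: it must remain possible for every vehicle to keep moving forever.

Abrahamsen, Geft, Halperin and Ugav [1] studied the coordination of a single trip along given paths. Their parameter is the *vertex multiplicity* (VM), the largest number of paths through a vertex. For instances in which no target lies on another robot's path, they gave a linear-time algorithm for VM ≤ 2 and proved NP-completeness for VM = 3. Their results also decide liveness for closed routes, provided that every route has a private vertex where its robot can park. We ask what happens without that provision, when some robots are always in another robot's way.

Robots on closed routes have been studied by Zhou et al. [14, 15], who design distributed policies for avoiding deadlock. Another close predecessor comes from group theory. Klyachko's *car-crash lemma* [8] says that if a car drives forever counterclockwise around each face of a map on the sphere, without stops, then complete collisions occur at two or more points. For periodic motions on other surfaces the lower bound is the Euler characteristic [9], which gives no information in positive genus. Our necessary conditions are a discrete, localized form of this lemma. Our main task is to prove that they are sufficient.

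Several of our objects are familiar elsewhere. Configurations are cycle-rooted spanning forests, and those we call essential are Kenyon's incompressible ones [7]. Our matchings are analogues of Kauffman states [6], whose lattice structure on surfaces is studied in [11]. Robots turn like the rotors in rotor-routing on ribbon graphs [2], but there a chip selects the rotor to turn and rotors do not exclude each other. We know of no earlier characterization of liveness for the systems considered here.

**Contribution.** For VM ≤ 2 we characterize the live configurations and recognize them in linear time (Theorem 1). In a connected system with VM ≤ 2, any live configuration can be steered to any recurrent one in quadratically many moves. From there a timetable with one lap per robot can be repeated forever. The proof contracts occupied positions and deletes free ones while preserving the surface.

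For VM = 3, with two-vertex routes allowed, we prove PSPACE-completeness (Theorem 2).

| Routes | VM ≤ 2 | VM = 3 |
|---|---|---|
| Each has a private vertex (from [1]) | linear time | NP-complete |
| Unrestricted (this paper) | linear time | PSPACE-complete |

## 2 Problem Definition and Assumptions

**Multi-robot motion planning with closed routes (MRMP-CR).** A *system* is a set of robots in a graph. Each robot has a *route*, a cyclic sequence of at least two distinct vertices in which consecutive vertices are adjacent. A robot with a two-vertex route is a *shuttle*. Vertices on routes are *positions*, and a position on only one route is *private*.

A *configuration* places each robot on its route, at distinct positions. A *move* advances one robot to its next position, which must be free. A *run* is a sequence of moves. It is *fair* if every robot moves infinitely often.

A configuration $X$ is *live* if a fair run starts at $X$. It is *recurrent* if some run in which every robot moves leads from $X$ to $X$. In a *one-lap run*, every robot goes around its route exactly once. MRMP-CR asks whether a given configuration is live.

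**Parameters.** The VM is the largest number of routes through a position, and $L$ is the total length of the routes. A system is *connected* if the union of its routes is connected. Different components can be treated independently.

**Relation to given paths.** Suppose that every route has a private position. Then $X$ is live if and only if all robots can be brought to their first private positions. From there they can take laps in turn. Conversely, in a fair run we may discard each robot's moves after it arrives. This is the problem with non-blocking targets of [1], and any instance of that problem can be closed up by joining each target to its source. This accounts for the first row of the table.

**Shorthand notation.** We write $A+e$ for $A\cup\{e\}$. Our proofs also use auxiliary systems in which a route may *visit* a position several times. A configuration then specifies a visit for each robot, again at distinct positions.

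## 3 Algorithm

Fix a connected system with VM ≤ 2. Replace each private position by four consecutive visits $a,b,a,b$ to two new positions. A robot on the private position is placed at the first of these visits. Runs translate in both directions, since no other robot uses $a$ or $b$. Now every position is visited exactly twice. Let $V$ be the set of positions.

**The surface.** Let $H$ be the multigraph with a node for each robot and an edge for each position. The two ends of an edge are its two visits. Each route orders the edge ends at its node cyclically. Taking these orders to be counterclockwise determines a cellular embedding of $H$ in a closed oriented surface $S$. Conversely, every such embedded graph with at least one edge describes a system.

Draw each position at the midpoint of its edge. Draw each step of a route as an *arc* across the corresponding corner. The arcs form the directed medial graph of $H$, with two arcs entering and two leaving each position.

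The faces of the medial graph are called *cells*. There is a *route cell* around each node and a *face cell* inside each face of $H$. The four angles at a position alternate between the two types. One follows the boundary of a face cell by switching to the other visit at every position. Thus a face is a potential gridlock: if a robot waits at the start of each of its arcs, none of them can move.

A cell *lies in* $A\subseteq V$ if all its positions belong to $A$. Let $c(A)$ be the number of cells lying in $A$. Euler's formula gives $\chi(S)=c(V)-|V|$.

The algorithm has two phases. The first examines the routes and the second examines the configuration.

**Phase 1.** A *pocket* is a nonempty proper subset $A\subset V$ with $c(A)\ge|A|$. The system is *sound* if $S$ is not a sphere and there is no pocket. We reject if the system is not sound.

**Phase 2.** In a configuration $X$, let each robot *point* along the edge on which it stands, away from its own visit. Every component of the resulting *pointer graph* contains exactly one directed cycle, called a *blocking cycle*. These cycles are disjoint simple closed curves in $S$. A robot on a blocking cycle has its next arc on the left of the cycle and its previous arc on the right.

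A *trap* is a closed disc that is bounded by a blocking cycle, lies on its left, and contains no other blocking cycle. We reject if $X$ has a trap, and otherwise we accept.

A *co-trap* is defined in the same way, with the disc on the right. We call $X$ *essential* if it has neither a trap nor a co-trap. By taking an innermost disc, this is equivalent to saying that no blocking cycle bounds a disc.

The following two lemmas establish correctness.

**Lemma 1.** *If $X$ is live, then the system is sound and $X$ has no trap. If $X$ is recurrent, then it is also essential.*

**Lemma 2.** *Consider a sound system with $m$ positions.*

*(a) Every essential configuration has a one-lap run.*

*(b) Any essential configuration can reach any other by a run that uses each arc at most $m$ times.*

*(c) Every configuration without a trap can reach an essential one by a run that uses each arc at most $m$ times.*

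**Free positions and matchings.** The *free graph* $G(X)$ is the subgraph of the dual of $H$ consisting of all faces and the edges dual to free positions. Its components are deformation retracts of the regions obtained by removing the pointer graph from $S$. So a component is a tree exactly when its region is an open disc.

Each component of the pointer graph has an annular neighborhood whose core is its blocking cycle. A disc region borders just one side of one such annulus. Hence the tree components of $G(X)$ correspond exactly to the traps and co-traps.

A *matching* is an injective map $\mu$ that assigns to every cell one of its positions. Counting gives the following property.

> **(M)** If $\mu$ is a matching, then $c(A)\le|A|$ for every $A\subseteq V$. Equality holds exactly when every position of $A$ is matched to a cell lying in $A$.

An essential configuration $X$ *extends* to a matching. Assign to each route cell the position of its robot. Every component of $G(X)$ contains a cycle, so the faces can be assigned distinct incident free positions.

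The next lemma is proved in Appendix A.

**Lemma 3.** *Let $D$ be a trap. After any move, either $D$ is still a trap or there is a trap with fewer faces. The second alternative holds if the moving robot is on the boundary of $D$.*

*Proof of Lemma 1.* Divide a fair run into finite rounds in each of which every robot moves. Let $f$ be the number of faces. By Lemma 3, a trap at the start of a round yields a trap with fewer faces at its end. So a configuration followed by $f$ rounds has no trap.

Reversing all routes reverses runs and exchanges traps with co-traps. So a configuration preceded by $f$ rounds has no co-trap. Thus no configuration of the run has a trap, and all sufficiently late ones are essential. In particular, recurrent configurations are essential.

The late configurations extend to matchings. By (M), $\chi(S)\le0$. Suppose that $A$ is a pocket. By (M), in every late configuration each robot standing in $A$ has its whole route in $A$. But connectivity gives a route that meets both $A$ and its complement. Its robot enters $A$ infinitely often, a contradiction. ∎

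**Reductions.** We may *contract* an edge $e$ of $H$ if its two route cells are distinct, and *delete* it if its two face cells are distinct. Either *reduction* merges those two cells, removes $e$ from all cells, and yields a system on the same surface.

A reduction is *safe* if the resulting system is sound. It *fits* $X$ if it contracts an occupied position or deletes a free one.

In a sound system $|V|\ge c(V)\ge2$. Also, no arc joins a position to itself, since such an arc would bound a cell and that position would form a pocket. Each arc of a reduced system therefore consists of one or two original arcs, and each original arc belongs to exactly one reduced arc.

**Lemma 4.** *Consider a reduction of a sound system. The configurations that it fits correspond bijectively to the configurations of the reduced system. The correspondence preserves the existence of traps and of co-traps. A move along a reduced arc is realized by moves along its constituent arcs.*

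*Proof.* Deleting a free position $e$ leaves the pointer graph unchanged. A move that skips $e$ is realized by passing through $e$.

Now contract $e=rq$. One of $r,q$ stands on $e$, and the merged robot takes the visit of the other. This is a bijection. It contracts one edge of the pointer graph, which preserves the regions and the sides of the blocking cycles. Suppose that the merged robot moves from the visit of $r$ before $e$ to the visit of $q$ after $e$. Then $q$ stands on $e$, so we move $q$ and then $r$. The other new arc is symmetric, and all remaining moves are unchanged. ∎

To find safe reductions, we first describe the unsafe ones. Let $\Sigma(A)$ be the subcomplex of $S$ formed by $A$, the arcs with both ends in $A$, and the cells lying in $A$.

**Lemma 5.** *If $A$ is an inclusion-minimal pocket, then $c(A)=|A|$, exactly one arc leaves $A$, and $\Sigma(A)$ is contractible.*

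*Proof.* By minimality, $\Sigma(A)$ is connected. Let $\lambda$ arcs leave $A$. The medial graph is connected and Eulerian, so $\lambda\ge1$. Hence
$$\chi(\Sigma(A))=|A|-(2|A|-\lambda)+c(A)\ge\lambda\ge1.$$
A connected proper subcomplex of $S$ is homotopy equivalent to a graph. Its Euler characteristic is therefore at most 1, with equality only if it is contractible. ∎

**Lemma 6.** *Suppose that a reduction at $e$ in a sound system is unsafe, and let $A$ be a minimal pocket of the reduced system. Then, in the original system, $c(A+e)=|A|$. Moreover, the four cells at $e$ are distinct, and exactly one of them, $F$, lies in $A+e$. It is not one of the two merged cells. The two arcs of $F$ at $e$ join $e$ to $A$, and the other two arcs at $e$ do not.*

*Proof.* List the cells around $e$ as $P,F,Q,F'$, where $P,Q$ are merged. Let $a_1,a_2,a_3,a_4$ be the other ends of the arcs at $e$ that separate $P|F$, $F|Q$, $Q|F'$ and $F'|P$, respectively.

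By Lemma 5, exactly $|A|$ reduced cells lie in $A$. If one or both of $P,Q$ lay in $A+e$, then $c(A+e)=|A|+1$, and $A+e$ would be a pocket. So neither does, and $c(A+e)=|A|$.

Since $c(A)<|A|$, some cell at $e$ lies in $A+e$. We may assume it is $F$, so $a_1,a_2\in A$.

The boundary of the merged cell runs from $a_1$ to $a_4$ along $P$, then to $a_3$, then along $Q$ to $a_2$, and back to $a_1$. Only one reduced arc leaves $A$, so the terms of this cyclic sequence outside $A$ form one interval. That interval meets the parts from both $P$ and $Q$, and avoids $a_1,a_2$. It therefore contains $a_3,a_4$. Hence $F'$ does not lie in $A+e$, and $F'\ne F$. ∎

Call a position *inert* if neither reduction applies to it, that is, if it is a loop with the same face on both sides. The next lemma is a surface analogue of Tutte's theorem that an element of a connected matroid can be deleted or contracted so as to preserve connectivity [13].

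**Lemma 7.** *In a sound system, every position $e$ that is not inert has a safe reduction.*

*Proof.* Suppose not. By Lemma 6, the four cells at $e$ are distinct, so both reductions apply. Let $A$ and $B$ be minimal pockets after contraction and deletion, respectively.

The only cell at $e$ lying in $A+e$ is a face cell. The only one lying in $B+e$ is a route cell. These two cells occupy adjacent angles at $e$. By Lemma 6, one neighbor of $e$ is in $A\cap B$, and another is outside $A\cup B$.

A cell lying in both $A+e$ and $B+e$ avoids $e$. By soundness there are at most $|A\cap B|-1$ such cells. Thus
$$c((A\cup B)+e)\ge|A|+|B|-|A\cap B|+1=|(A\cup B)+e|.$$
The set $(A\cup B)+e$ is proper, so it is a pocket, a contradiction. ∎

**Lemma 8.** *Let $X$ be an essential configuration of a sound system. Either every robot stands on a loop of $H$, or some safe reduction fits $X$.*

*Proof.* Call $e$ *usable* if some reduction at $e$ fits $X$. An occupied non-loop is usable. Suppose that usable positions exist, but that all reductions fitting $X$ are unsafe. For each usable $e$, let $A_e$ be a minimal pocket of the reduced system.

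Extend $X$ to a matching $\mu$. The only cells that could be matched to $e$ are the two merged ones. By Lemma 6, $\mu$ therefore maps the cells lying in $A_e+e$ onto $A_e$. In the reduced system these cells belong to the contractible complex $\Sigma(A_e)$. The reduced configuration is essential by Lemma 4.

We claim that every $p\in A_e$ is usable and lies on no blocking cycle.

If $p$ is occupied, the reduced route of its robot lies in $A_e$. So if $p$ were on a blocking cycle, the preceding edge of the reduced cycle would be in $A_e$ too. Continuing backward puts the entire cycle in $\Sigma(A_e)$. It would then bound a disc, which is impossible. In particular, $p$ is not a loop, so it is usable.

If $p$ is free and not usable, it has the same face on both sides. That face is matched to $p$, so its cell belongs to $\Sigma(A_e)$. The cell contains a simple closed curve that crosses the reduced graph once, at $p$. This curve is contractible, so it bounds a disc. The disc contains an endpoint of $p$, and hence a whole component of the pointer graph, including a blocking cycle. This is again impossible, and the claim follows.

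Starting at a usable $e_0$, choose $e_{k+1}\in A_{e_k}$ until $e_j=e_i$ for some $i<j$. The set $U=A_{e_i}\cup\dots\cup A_{e_{j-1}}$ contains $e_i,\dots,e_{j-1}$. Every position of $U$ is therefore matched to a cell lying in $U$. Since $U$ avoids the blocking cycles, it is proper. So $U$ is a pocket, a contradiction. ∎

Lemma 8 does not apply when $X$ has co-traps. In that case we move a robot before reducing.

**Lemma 9.** *In a sound system, every configuration $X$ without a trap has a move that creates no trap.*

*Proof.* Choose a blocking cycle $C$. If possible, choose one that bounds a disc on its left, which may contain other blocking cycles. Let $K$ be its component of the pointer graph. Let $Z$ be the component of $G(X)$ immediately to its left. Since $X$ has no trap, $Z$ is not a tree. Call a move *eligible* if its robot is in $K$ and its arc lies on a face in $Z$.

*Finding eligible moves.* Suppose that a robot of $K$ has its next arc on a face $\varphi\in Z$. If it is blocked, the blocker points to it and so belongs to $K$. The blocker's next arc is the following arc of $\varphi$. Since $Z$ is not a single isolated vertex, $\varphi$ has a free position. Following blockers therefore yields an eligible move on $\varphi$. Starting from a robot of $C$ shows that eligible moves exist. Assume that each of them creates a trap.

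*The moving robot is on the boundary of the new trap.* Suppose that it is not on the boundary of the new trap $D$. Then $\partial D$ was already a blocking cycle. As $D$ was not a trap, its interior contained another blocking cycle. The move can destroy only $C$, so $C$ was the only such cycle. The disc that $C$ bounds inside $D$ was not a trap, so it is on the right of $C$. Since $\partial D$ has a disc on its left, so does $C$, by our choice of $C$. Then $S$ is a sphere, a contradiction.

*Choosing a smallest trap.* Let an eligible move take $r$ from $x$ to $y$ along a face $\psi$, creating a trap $D$. We have shown that $y$ is on $\partial D$. The face $\psi$ is on the right of $\partial D$, and hence outside $D$. The move changes the free graph by removing $y$ and adding $x$, both of which are incident to $\psi$. So the faces of $D$ form a tree component $T$ of $Z-y$, with $\psi\notin T$. Choose the move and the trap so that $T$ is as small as possible.

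Let $q$ be the node to which $r$ points after the move. Suppose first that $q=r$. Let $A$ be the set of edges in $D$, including $y$. Euler's formula for $D$ shows that its interior nodes and its faces together number $|A|$. Their cells lie in $A$, and $x\notin A$. So $A$ is a pocket, a contradiction.

Thus $q\ne r$. The pointers along $\partial D$ lead from $q$ to $r$ already in $X$, so $q\in K$. The next arc of $q$ lies on a face $\varphi\in T$. Hence $X$ has an eligible move on $\varphi$, to some position $y'$. Its trap gives a tree component $T'$ of $Z-y'$ with $\varphi\notin T'$.

Now $y'$ is either $y$ or an edge of $T$. One component of $Z-y'$ is contained in $T$. The other contains $Z\setminus T$, and therefore a cycle. Hence $T'\subseteq T\setminus\{\varphi\}$, contradicting minimality. ∎

*Proof of Lemma 2.* We prove each part by induction on $m$.

(a) If every robot stands on a loop, no robot is on another's route, and the robots take their laps in turn. Otherwise apply the reduction from Lemma 8 and lift a one-lap run by Lemma 4.

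(b) Let $X,Y$ be essential. If every robot stands on a loop in both, move the robots to their visits in $Y$ one at a time.

Otherwise Lemma 8 gives a safe reduction, at some $e$, that fits one of $X,Y$. The other configuration has a one-lap run by (a). All configurations on that run are recurrent, and hence essential. The position $e$ is free in some of them and occupied in others. At the cost of at most one lap, we may therefore assume that the reduction fits both endpoints. Apply induction and Lemma 4.

(c) An inert loop does not separate $S$, so it neither bounds a disc nor lies in one. If all positions are inert, the configuration is already essential.

Otherwise, by connectivity, every route has a non-inert position. While some robot has both its current and its next position inert, advance it. Such a move is legal. It replaces one inert blocking cycle by another, and so creates no trap.

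Next make the move given by Lemma 9. So far each arc has been used at most once. This last move occupies or frees a non-inert position $e$. By Lemma 7, some reduction at $e$ is safe. It fits the configuration either just before or just after the move, and neither has a trap. Stop at the configuration that it fits, and apply induction and Lemma 4. ∎

**Running Time Analysis.** The graph $H$, its faces and $\chi(S)$ are computed in $O(L)$ time. If $S$ is not a sphere, we find a matching from a tree–cotree decomposition [3]. This consists of a spanning tree of $H$ and a spanning tree of its dual that use disjoint positions, leaving $2-\chi(S)\ge2$ positions unused. Add a different unused position to each tree. In each of the two resulting unicyclic graphs, assign the vertices distinct incident edges. This gives a matching $\mu$.

Form a digraph on $V$ with an edge from $\mu(P)$ to each position of $P$, for every cell $P$. It has size $O(L)$. By (M), the pockets are exactly the nonempty proper sets of matched positions that no edge leaves. So a pocket exists if and only if some sink strong component is a proper subset of $V$ consisting of matched positions. This completes Phase 1 in linear time.

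For Phase 2, compute the blocking cycles and the components of $G(X)$. For each cycle, check whether the component on its left is a tree.

The runs in Lemma 2 can be constructed in polynomial time, by applying these tests to every candidate reduction or move. We have proved the following.

**Theorem 1.** *Let $X$ be a configuration of a connected system with VM ≤ 2.*

1. *$X$ is live if and only if the system is sound and $X$ has no trap. This can be decided in $O(L)$ time.*
2. *The following are equivalent: $X$ is recurrent; the system is sound and $X$ is essential; $X$ has a one-lap run.*
3. *If $X$ is live, it can reach every recurrent configuration in $O(L^2)$ moves.*

*The runs in parts 2 and 3 can be computed in polynomial time.*

## 4 Hardness Results

**Theorem 2.** *MRMP-CR, with shuttles allowed, is PSPACE-complete even when VM ≤ 3.*

For membership, guess a run to a recurrent configuration and a run witnessing its recurrence, one move at a time. Then apply Savitch's theorem.

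We prove hardness in three stages. We simulate a reversible circuit by queues, simulate the queues by robots with repeated visits, and finally remove repeated visits while reducing the multiplicity.

**Iterated circuits.** A *Fredkin gate* [5] maps $(a,x_0,x_1)$ to $(a,x_a,x_{1-a})$. The following consequence of known results is justified in Appendix B.

**Lemma 10.** *Given a circuit $\Phi$ of Fredkin gates and an input $x$ with first bit 0, it is PSPACE-hard to decide whether $\Phi^t(x)$ has first bit 0 for every $t$.*

Duplicate every line of $\Phi$. Replace each gate by two gates of the form
$$(a,a,x_0,x_1)\mapsto(a,a,x_a,x_{1-a}),$$
one for each copy of its data lines. By first inserting cancelling pairs of gates, we may assume that each line meets at least two gates.

Feed the outputs back to the inputs. A *link* is the part of a line between two cyclically consecutive gates. The *test link* is the feedback link of the first line.

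**Queues.** Represent each link by a queue of length two over the symbols $0,1,\hat0,\hat1$. A *push* inserts a symbol and returns the oldest one. A link holding the bit $b$ contains $b,1-b$, oldest first. An empty link contains $\hat0,\hat1$. These queues are reversible logic elements with memory in the sense of [12].

Consider a gate whose input links $C_0,C_1,D_0,D_1$ hold $a,a,x_0,x_1$, and whose output links $C'_0,C'_1,D'_0,D'_1$ are empty. For $(i,j)=(0,0),(0,1),(1,0),(1,1)$ in this order, perform four pushes:

1. Push $\hat i$ into $C_j$. It returns $\alpha=a\oplus i$.
2. Push $\hat j$ into $D_\alpha$. It returns $v=x_\alpha\oplus j$.
3. Push $\alpha$ into $C'_v$. It returns $\hat i$.
4. Push $v$ into $D'_i$. It returns $\hat j$.

To verify step 3, note that for each $i$ the bit $v$ takes both values once. Each $C'_v$ thus receives $a$ when $i=0$ and $1-a$ when $i=1$. Similarly, $D'_i$ receives $x_{a\oplus i}$ and then its complement. At the end the input links are empty and the output links hold $a,a,x_a,x_{1-a}$.

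The link just used and the symbol it returned determine the next push:
$$(C_j,\alpha)\mapsto(D_\alpha,\hat j),\qquad (D_\alpha,v)\mapsto(C'_v,\alpha),$$
$$(C'_v,\hat i)\mapsto(D'_i,v),\qquad (D'_i,\hat j)\mapsto(C_l,\hat k).$$
Here $(k,l)$ is the pair following $(i,j)$. After $(1,1)$ we continue with $(C_0,\hat0)$ of the cyclically next gate.

Each link is an input of one gate and an output of one gate. So these rules define a permutation $\pi$ of the pairs (link, symbol). Start with the input stored in the feedback links, all other links empty, and the push $(C_0,\hat0)$ of the first gate. Following $\pi$ then iterates the circuit forever.

**Robots and routes.** Create two *hubs* $g,h$, and two *ports* $s,s'$ for each link. To each pair (link, symbol) associate a *track*, the sequence of visits
$$g,\ h,\ s,\ g,\ h,\ s'.$$
There are two exceptions, both on the test link. Its track for 0 is $g,h,s,h,s'$, and its track for 1 is $g,s,g,h,s'$. Concatenate the tracks according to $\pi$ to obtain closed walks.

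Represent each stored symbol by a robot on that symbol's track. The older symbol of a link stands at $s'$ and the newer one at $s$. One further robot, called *active*, stands at the beginning of the track of the first push. The route of each robot is the closed walk containing its track.

**Lemma 11.** *This configuration is live if and only if $\Phi^t(x)$ has first bit 0 for every $t$.*

*Proof.* Suppose that all ports are occupied and the active robot is on a hub. Every other robot has a hub as its next position. If one of them leaves its port $p$, then $p$ is the only free position, and only the active robot could enter it. If $p$ is not the active robot's next position, no further move is possible.

An infinite run is therefore forced to proceed as follows. The active robot advances to the hub preceding its next port. The occupant of that port moves to the other hub. The active robot enters the port, and the former occupant becomes active. This exchange is possible exactly when the occupant's next hub differs from the active robot's current hub.

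An exchange at $s$ followed by one at $s'$ performs a push. The robot released from $s'$ then starts the track prescribed by $\pi$.

An exchange can fail only at the port $s$ of the test link. As long as the bit written there is 0, that port receives $\hat0,\hat1,0,1$ repeatedly. These exchanges all succeed: the symbol 1 enters from $g$ while 0 leaves to $h$, and the others use the usual hubs. If the bit 1 is written, the symbol 1 must enter from $g$ while $\hat1$ leaves to $g$, and the run stops.

If this never happens, the run is infinite and every port changes its occupant infinitely often. So the run is fair. ∎

**Reducing the multiplicity.** Suppose that a position $p$ has $k$ visits, counted over the routes of all robots. Give these visits distinct vertices $p_1,\dots,p_k$. Add a shuttle on $p_i,p_{i+1}$ for each $i<k$. Initially the shuttles leave uncovered the vertex of the robot standing at $p$, or an arbitrary $p_i$ if there is none. The workspace is the union of all routes. Each route now has distinct vertices, and each vertex lies on at most three routes.

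The shuttles always cover $k-1$ of the $k$ vertices, so at most one original robot can be in the group. Consecutive visits in the closed walks are to different positions. Thus every new run projects to an old run.

Conversely, when the group contains no original robot, the shuttles can move its free vertex to any $p_i$. So every old run lifts. In a fair run each position is free infinitely often, and on each such occasion we can move all its shuttles. Liveness is therefore preserved. The construction takes polynomial time, which completes the proof of Theorem 2. ∎

## 5 Conclusion

At vertex multiplicity two, liveness on closed routes is decided by the surface and its discs, and one-lap timetables suffice. At multiplicity three, robots on fixed routes can carry out polynomial-space computations.

Our reduction uses shuttles. We leave open whether VM = 3 remains PSPACE-hard when every route has at least three vertices. For VM ≤ 2, it would also be interesting to decide reachability from configurations that are not live, and to minimize the period of a timetable when robots move in parallel.

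## A Proof of Lemma 3

Let $C=\partial D$, and let $r$ move from $x$ to $y$. If the node $r$ is outside $D$, then $D$ remains a trap. The same holds if $r$ is in the interior of $D$ and the move creates no blocking cycle.

If $r$ is on $C$, then $y$ leaves $r$ on the left of $C$, into $D$. Before the move, the pointers from every node of $D$ stay in $D$ and lead to $C$, and hence to $r$. So the move creates a blocking cycle through $r$.

In all remaining cases, therefore, there is a new blocking cycle $C'\subset D$ through $r$. It bounds a disc $D'\subseteq D$ containing no other blocking cycle. We claim that the open edge $x$ is outside $D'$.

If $r$ is on $C$, this holds because $x$ lies on $\partial D$ but not on $C'$. If $r$ is in the interior, its old pointer path leads along $x$ to $C$. The later nodes of that path still lead to $C$, so they are not on $C'$. The path thus reaches $\partial D$ without meeting $C'$ again, which proves the claim.

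The edge $x$ and the arc just traversed lie on the right of $C'$. Hence $D'$ lies on its left and is a trap. The face of the traversed arc belongs to $D$ but not to $D'$. ∎

## B Proof of Lemma 10

We use the tree traversal of Lange, McKenzie and Tapp [10]. Take a deterministic polynomial-space machine that always halts, and whose initial state is not halting. Consider its configuration graph for the given space bound, ignoring directions. Neighbors in this graph are computable in polynomial time. The component of the initial configuration is a tree containing exactly one halting configuration.

Encode a configuration $u$ together with an incident edge $e$ by a string whose first bit indicates whether $u$ is accepting. Map $(u,e)$ to $(v,e')$, where $v$ is the other end of $e$ and $e'$ follows $e$ in a fixed cyclic order at $v$. Fix all strings that are not valid encodings.

This map and its inverse are computable in polynomial time. The orbit of a pair at the initial configuration traverses the whole tree. It therefore contains a string with first bit 1 exactly when the machine accepts.

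A length-preserving bijection that is computable and invertible in polynomial time has polynomial-time constructible circuits of NOT, controlled-NOT and Toffoli gates, using padding bits that start and end at 0. This result is due to Jacopini, Mentrasti and Sontacchi; see [4, Lemma 2] and its proof.

To use only Fredkin gates, store each bit together with its complement. Negation is a swap of these two lines controlled by a constant 1, and controlled negation is a controlled swap. For a Toffoli gate with controls $a,b$, take three extra lines holding $1,0,0$. Swap the first two under control of $a$, and then the last two under control of $b$. The third line now holds $a\wedge b$. Use it to control the swap of the target pair, and then undo the first two swaps.

All extra lines are restored, so the circuit can be iterated. Since PSPACE is closed under complement, the lemma follows. ∎
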